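\documentclass{llncs}
\usepackage{times,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Sol}{\mathcal{C}}
\newcommand{\Con}{\mathcal{L}}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{Simulating Parity Reasoning: Lower Bounds for Every Instance and Every Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Auxiliary variables and redundant constraints can let unit propagation imitate Gauss-Jordan elimination on parity (xor) constraints. Some conjunctions of xor-constraints are known to resist a complete simulation. This paper gives lower bounds that apply to each satisfiable conjunction and each CNF encoding of it, and that also limit partial simulation. Suppose that every nontrivial implied xor-constraint has at least $w$ variables. If a fixed fraction $\rho<1$ of the variables is assigned at random, then, except with probability $2^{-\Omega(w)}$, unit propagation on an encoding of size $2^{o(w)}$ finds no conflict and no value of another original variable. For complete simulation we bound the size from below in terms of the rank and of either $w$ or the minimum distance between solutions. The exponent is tight up to a constant factor whenever $w$ or the distance is linear in the number $n$ of variables. Moreover, a conjunction with a complete encoding of polynomial size is equivalent to one in which each variable occurs $O(\log^3 n)$ times. The main tool is a theorem on monotone circuits: up to an arbitrarily small constant change in the density of the input, $k$-wise independent unbiased bits fool all monotone circuits of size $2^{o(k)}$.
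\end{abstract}

\section{Introduction}

Parity (xor) constraints reach SAT solvers from cryptanalysis~\cite{SNC}, from verification, and from model counting by hashing~\cite{CMV}. Gauss-Jordan elimination finds every conflict and every implied literal in a conjunction of such constraints. It is costly, however, and it has to be built into the solver. Laitinen, Junttila, and Niemel\"a~\cite{LJN} asked how much of its effect plain unit propagation can achieve once the instance is extended with auxiliary variables and redundant constraints. Their translation gives a complete simulation, and it has polynomial size when the treewidth is bounded. For other instances they proposed a partial simulation that uses only short linear combinations.

Gwynne and Kullmann~\cite{GK} proved that complete simulation cannot always have polynomial size. They converted encodings into monotone circuits, building on~\cite{BKNW}, and applied a lower bound for span programs~\cite{BGW}. Such circuit bounds have since become much stronger~\cite{GKRS,CGRSS,CFMSY}. The largest that we know of in the literature is $2^{\Omega(\sqrt n)}$, due to Sheshadri~\cite{She}. These results exhibit particular hard instances, and two questions remain. Which properties of a \emph{given} conjunction make it hard? And can a small encoding, although incomplete, still detect the typical conflicts that arise when most variables are assigned?

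In this paper, we address both questions with no restriction on the auxiliary variables or on the number of propagation rounds.

We show first that the shortest implied xor-constraint governs partial simulation. Let it have $w$ variables, and give random values to a random fraction $\rho<1$ of the variables. This one constraint already causes a conflict with probability $2^{-O(w)}$. We prove that an encoding of size $S$ yields a conflict, or the value of an unassigned original variable, with probability at most $O(S^2)\,2^{-\Omega(w)}$. Here the constants depend only on $\rho$. For a linear number of random dense constraints, an encoding of subexponential size thus typically propagates no original variable until all but an arbitrarily small fraction of them are assigned.

We then turn to complete simulation. Let a conjunction have $n$ variables and rank $m$, and let $d$ be the minimum Hamming distance between its solutions. We prove that every complete encoding has size at least
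\[
2^{\Omega\left(\frac{mw}{n\log(2n/w)}\right)}
\qquad\text{and}\qquad
2^{\Omega\left(\frac{(n-m)d}{n\log(2n/d)}\right)} .
\]
This determines the optimal exponent, up to a constant factor and an additive $O(\log n)$, for every conjunction in which $w$ or $d$ is linear in $n$. In particular, every asymptotically good linear code needs size $2^{\Omega(n)}$. We also obtain a necessary condition on the structure of the instance. If there is a complete encoding of size $S$, then row operations can bring the number of occurrences of each variable down to $O(\log S\log^2 n)$, and the solutions have an equally sparse parametrization.

All these results follow from one theorem, which says that a monotone circuit of size $2^{o(k)}$ accepts a $k$-wise independent assignment essentially at least as often as it accepts a random partial assignment of any fixed density below one. The closest earlier results are the sunflower lemmas for bounded independence of Cavalar et al.~\cite{CFMSY} and Sheshadri~\cite{She}. They require the accepted inputs to be sparser than the rejected ones by a factor that grows at least like the logarithm of the circuit size. Sheshadri also shows that the underlying approximation by DNFs cannot pass the exponent $\sqrt n$. Our theorem needs only a constant gap in density, holds for all $k$ and $n$, and has an exponent linear in $k$. In coding theory, Zhu~\cite{Zhu} has shown related limits for redundant checks of logarithmic weight in random LDPC codes, without auxiliary variables.

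All proofs are collected in the appendix.

\section{Preliminaries}

We identify truth values with the elements of $\F$. A partial assignment is a consistent set of literals. For $0<\rho<1$, the \emph{random partial assignment} $\alpha_\rho$ treats each of $x_1,\dots,x_n$ independently. It leaves the variable unassigned with probability $1-\rho$ and otherwise gives it a uniform value. A distribution on $\F^n$ is \emph{$k$-wise independent} if any $k$ or fewer coordinates are uniformly distributed.

\paragraph{Xor-constraints.}
Throughout, $\phi$ is a satisfiable conjunction of xor-constraints over $x_1,\dots,x_n$, with $n\ge2$. The differences of its solutions form a subspace $\Sol\subseteq\F^n$. The left-hand sides of the xor-constraints implied by $\phi$ form the orthogonal complement $\Con$ of $\Sol$. We write $m=\dim\Con$ for the \emph{rank} and $r=n-m$. The \emph{girth} $w$ and the \emph{distance} $d$ are the least Hamming weights of a nonzero vector in $\Con$ and in $\Sol$. Statements about $w$ assume $m\ge1$, and statements about $d$ assume $r\ge1$.

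Every nonempty parity of fewer than $w$ variables is balanced on the solutions. A uniformly random solution is therefore $(w-1)$-wise independent.

\paragraph{Encodings.}
An \emph{encoding} of $\phi$ is a CNF formula $\psi$ over $x_1,\dots,x_n$ and any auxiliary variables, such that every solution of $\phi$ extends to a model of $\psi$. Nothing else is required. The \emph{size} $S$ of $\psi$ is its number of literal occurrences, and we take $S\ge2$. The encoding is \emph{complete} if unit propagation derives a conflict from $\psi\wedge\alpha$ for every partial assignment $\alpha$ of $x_1,\dots,x_n$ that does not extend to a solution.

Arc-consistent encodings are complete. Indeed, if we add the literals of $\alpha$ one by one, the negation of the first inconsistent literal is derived. For the same reason, $\phi$ together with a GE-simulation formula of~\cite{LJN} gives a complete encoding once each xor-constraint is cut into a chain of ternary ones.

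\paragraph{Monotone circuits.}
A \emph{monotone circuit on literals} has binary AND and OR gates, and its input gates are literals over $x_1,\dots,x_n$. On a partial or total assignment, an input gate is true if its literal belongs to the assignment. We count the input gates in the size. The following connection is known~\cite{BKNW,GK}.

\begin{lemma}\label{lem:up}
For an encoding $\psi$ of size $S$, there is a monotone circuit on literals with $O(S^2)$ gates that accepts a partial assignment $\alpha$ exactly when unit propagation derives a conflict from $\psi\wedge\alpha$. It rejects every solution of $\phi$.
\end{lemma}

\section{Bounded Independence and Monotone Circuits}

Bounded independence fools circuits of constant depth~\cite{Bra}. It cannot fool monotone circuits in the same sense, because monotone circuits can simulate arbitrary ones on inputs of a fixed Hamming weight. We show that this power disappears when a small constant fraction of the input is erased.

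\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ there are $C,\gamma>0$ with the following property. For all $n$ and $k$, every monotone circuit on literals $F$ with $s$ gates, and every $k$-wise independent distribution $\nu$ on $\F^n$,
\[
\Pr[F(\alpha_\rho)=1]\;\le\;\Pr_{c\sim\nu}[F(c)=1]+C\,s\,e^{-\gamma k}.
\]
\end{theorem}

For ordinary monotone circuits this takes a two-sided form. Let $\mu_p(f)$ be the probability that $f$ accepts independent bits that equal $1$ with probability $p$.

\begin{corollary}\label{cor:sandwich}
For every $\eta\in(0,1/2)$ there are $C,\gamma>0$ such that every monotone circuit $f$ with $s$ gates and every $k$-wise independent $\nu$ satisfy
\[
\mu_{1/2-\eta}(f)-Cse^{-\gamma k}\;\le\;\Pr_{c\sim\nu}[f(c)=1]\;\le\;\mu_{1/2+\eta}(f)+Cse^{-\gamma k}.
\]
\end{corollary}

The proof follows the outline of Razborov's approximation method~\cite{Raz}, but it uses no DNFs and no sunflowers. To each gate we attach a set $A$ of partial assignments. We consider the nearly total assignments that extend a noticeable fraction of $A$. A smoothed indicator of these is close to a polynomial of low degree, and the approximator of the gate accepts the points where this polynomial is not tiny. The use of low-degree parts of a smoothed indicator to pass between product and $k$-wise independent distributions also appears in~\cite{She}.

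The difficulty is that an error which doubles at each gate would ruin the argument in deep circuits. We prevent this in two steps. An entropy inequality, in the spirit of reverse hypercontractivity~\cite{MOS}, shows that the smoothed indicator is almost exactly $1$ above nearly all of $A$. It can then be raised to a high power at little cost. This gives an approximate polynomial identity that bounds the new approximator by high powers of the old ones. The identity has low degree, so it also holds under $\nu$, and the same threshold serves at every gate.

\section{Partial Simulation of Long Xor-Constraints}

The solutions of $\phi$ are $(w-1)$-wise independent, and the circuit of Lemma~\ref{lem:up} rejects all of them. Hence it rejects almost all random partial assignments too.

\begin{theorem}\label{thm:partial}
For every $\rho\in(0,1)$ there are $C,\gamma>0$ with the following property. Let $\phi$ have girth $w$ and let $\psi$ be any encoding of $\phi$ of size $S$. The probability that unit propagation on $\psi\wedge\alpha_\rho$ derives a conflict, or a literal on a variable $x_i$ that $\alpha_\rho$ leaves unassigned, is at most $C\,S^2e^{-\gamma w}$.
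\end{theorem}

The linear dependence on $w$ is optimal for every $\phi$. A chain encoding of one shortest implied constraint has size $O(w)$ and gives a conflict with probability $\rho^w/2$.

\begin{example}
Take $m=n/100$ uniformly random xor-constraints over $n$ variables. By a union bound over their linear combinations, with high probability they are independent and the girth is at least $0.4n$. Let $\rho=0.995$. An assignment of uniform values to at least $0.994n$ variables extends to a solution with probability at most $2^{-0.004n}$. So Gauss-Jordan elimination almost always reports a conflict on $\alpha_\rho$. By Theorem~\ref{thm:partial}, unit propagation on any encoding of size $2^{o(n)}$ almost always reports nothing about the original variables.
\end{example}

Search on the encoding is limited as well.

\begin{corollary}\label{cor:res}
Fix $\rho\in(0,1)$. Let $\psi$ be a 3-CNF encoding of $\phi$ over $N\ge n$ variables, and let $w/\log N$ exceed a constant that depends on $\rho$. With probability $1-2^{-\Omega(w)}$, every resolution refutation of $\psi\wedge\alpha_\rho$ has width $\Omega(w/\log N)$ and size $2^{\Omega(w^2/(N\log^2N))}$, and every tree-like one has size $2^{\Omega(w/\log N)}$.
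\end{corollary}

The bound for general resolution is informative only when $N$ is somewhat smaller than $w^2$. The other two bounds remain strong for encodings of any polynomial size.

\section{Complete Simulation}

A complete encoding must also work after we fix some variables and decide never to assign some others. This freedom lets us apply Theorem~\ref{thm:main} to conjunctions with few constraints. Combined with duality, it also covers conjunctions that have short constraints but whose solutions lie far apart.

\begin{theorem}\label{thm:complete}
There is an absolute constant $\kappa>0$ such that the size $S$ of every complete encoding of every $\phi$ satisfies
\[
\ln S\;\ge\;\kappa\,\frac{m\,w}{n\ln(2n/w)}
\qquad\text{and}\qquad
\ln S\;\ge\;\kappa\,\frac{r\,d}{n\ln(2n/d)} .
\]
\end{theorem}

The ratio $rd/n$ is known to bound the state complexity of a trellis from below~\cite{LV}. Theorem~\ref{thm:complete} extends this, up to the logarithm, to encodings of any shape with nonlinear auxiliary variables.

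\begin{corollary}\label{cor:tight}
Fix $\lambda\in(0,1]$, and let $S^*$ be the least size of a complete encoding of $\phi$. With constants that depend only on $\lambda$:
\begin{enumerate}
\item if $w\ge\lambda n$, then $2^{\Omega(m)}\le S^*\le O(2^m n)$;
\item if $d\ge\lambda n$, then $2^{\Omega(r)}\le S^*\le O(4^r+n)$;
\item if $m\ge\lambda n$, then $S^*\ge2^{\Omega(w)}$.
\end{enumerate}
\end{corollary}

The first upper bound is from~\cite{GK}. By the third item, a conjunction of linear rank has a complete encoding of polynomial size only if its girth is $O(\log n)$. This threshold is attained. Take disjoint copies of a code of length $b$, rate $1/2$, and girth and distance $\Omega(b)$. They have a complete encoding of size $n2^{O(b)}$. The same example shows that Theorem~\ref{thm:complete} cannot be improved in general by more than the logarithmic factor.

The second item covers sparse instances, such as expander codes~\cite{SS}, whose constraints have bounded length. More generally, whenever $r$ and $d$ are linear in $n$, no encoding improves on the exponent of the treewidth construction of~\cite{LJN} by more than a constant factor. Our proofs use $\psi$ only through Lemma~\ref{lem:up}. They therefore also give monotone circuit lower bounds of $2^{\Omega(n)}$ for deciding whether a partial assignment is inconsistent with such a code, a problem solvable in polynomial time.

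\section{Connection to Sparsity}

Bounded treewidth is sufficient for an efficient simulation~\cite{LJN}. A weighted form of Theorem~\ref{thm:complete} yields a necessary condition. Both the constraints and the solutions must have a sparse basis.

\begin{theorem}\label{thm:sparse}
If $\phi$ has a complete encoding of size $S$, then there is $\Delta=O(\log S\log^2n)$ such that
\begin{enumerate}
\item $\phi$ is equivalent to a conjunction of $m$ xor-constraints over the same variables in which each variable occurs at most $\Delta$ times; and
\item the solutions of $\phi$ have an affine parametrization by $r$ free bits in which each variable depends on at most $\Delta$ of these bits.
\end{enumerate}
\end{theorem}

The same conclusions hold for every conjunction obtained from $\phi$ by consistently fixing variables or by projecting them away, since these operations preserve complete encodings. They need not be sufficient when imposed on $\phi$ alone.

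\begin{example}
Take an expander code in which constraint lengths and numbers of occurrences are bounded, and add a fresh variable to each constraint. The old variables become free parameters, so both conclusions of Theorem~\ref{thm:sparse} hold with a constant $\Delta$. Fixing the fresh variables to $0$ restores the code. Every complete encoding therefore has exponential size.
\end{example}

\section{Conclusions}

We have bounded what any CNF encoding can contribute to parity reasoning by unit propagation on a given instance. On random assignments to a fixed fraction of the variables, the chance of any inference on the original variables is at most $O(S^2)2^{-\Omega(w)}$, where $w$ is the length of the shortest implied constraint. Complete simulation in polynomial size forces sparse bases for the constraints and for the solutions. When the girth or the distance is linear, we have determined the optimal exponent up to a constant factor.

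The constants in the exponents are small, and we have not tried to optimize them. We have not characterized all conjunctions that have small complete encodings. It also remains open whether the logarithm in Theorem~\ref{thm:complete} can be removed, and whether general resolution can simulate Gauss-Jordan elimination on an encoding of polynomial size.

\newpage
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:up}}

Use one gate for each literal of $\psi$ and each round of propagation. At most $2S$ rounds are needed. A literal is true in a round if it was true before, or if the negations of all other literals of one of its clauses were true before. With prefix and suffix conjunctions for each clause, a round costs $O(S)$ gates. The output tests for a complementary pair. A solution extends to a model of $\psi$, and this model satisfies every derived literal, so solutions are rejected.

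Constants can be eliminated from any nonconstant circuit. Constant circuits satisfy Theorem~\ref{thm:main} trivially, so we ignore them from now on.\qed

\subsection{Notation for Theorem~\ref{thm:main}}

Fix $\rho$ and put
\[
\varepsilon=1-\rho,\qquad \beta=\frac{\varepsilon\rho}{12},\qquad M=\Big\lceil\frac{24}{\beta}\Big\rceil,\qquad \delta=\frac{\varepsilon}{8M},\qquad \sigma=\frac{\delta\varepsilon}{32}.
\]
Until the end of Section~\ref{sec:mainproof}, the constants in $O(\cdot)$ depend only on $\rho$. A parameter $t\ge1$ will be chosen proportional to $k$, and we write
\[
\tau=e^{-t},\qquad \theta=\tau^{\beta/8}.
\]

Unless $\nu$ is mentioned, $c$ is uniform in $\F^n$. For $J\subseteq[n]$, let $c\setminus J$ be the partial assignment obtained by erasing the coordinates in $J$. Independently of $c$, draw a chain $J_0\supseteq J_1\supseteq J_2\supseteq J_3$ as follows. The set $J_0$ contains each index independently with probability $\varepsilon$. The sets $J_1,J_2,J_3$ keep each element of the preceding set independently with probability $1/2$, $\delta$, and $1/2$, respectively. Put
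\[
\alpha=c\setminus J_0,\qquad z=c\setminus J_3 .
\]
Thus $\alpha$ is distributed as $\alpha_\rho$, and $z$ extends $\alpha$.

Let $X(\omega,c)$ be a real function, where $\omega$ is a random variable independent of $c$. For each fixed $\omega$ we expand $X$ in the Fourier basis in $c$, with coefficients $\widehat X(T)$ for $T\subseteq[n]$. We write $X^{=h}$ and $X^{\le\ell}$ for the parts of degree $h$ and of degree at most $\ell$, and we set
\[
|X|_c=\big(\E_\omega X(\omega,c)^2\big)^{1/2},\qquad \|X\|=\big(\E_c|X|_c^2\big)^{1/2}.
\]
If $X$ has degree at most $k/2$ in $c$, then $|X|_c^2$ has degree at most $k$. It therefore has the same mean under $\nu$ as under the uniform distribution, and for all $a>0$,
\begin{equation}\label{eq:transfer}
\nu\{c:|X|_c>a\}\le\|X\|^2/a^2 .
\end{equation}

We also use Bonami's hypercontractive inequality~\cite[Ch.~9]{OD}. For a real function $f$ of independent uniform bits and $q\ge2$,
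\begin{equation}\label{eq:bonami}
\|f\|_q^2\le\sum_h(q-1)^h\|f^{=h}\|_2^2 .
\end{equation}

\subsection{The Core of a Set of Partial Assignments}

For a set $A$ of partial assignments, define
\begin{gather*}
g_A(z)=\Pr[\alpha\in A\mid z],\qquad Z_A=\{z:g_A(z)\ge\tau\},\\
A^\circ=\{\alpha\in A:\Pr[z\notin Z_A\mid\alpha]\le\tau^{1+\beta}\}.
\end{gather*}
We call $A^\circ$ the \emph{core} of $A$. The definition of $Z_A$ immediately gives $\Pr[\alpha\in A,\ z\notin Z_A]\le\tau$. Passing to the core improves this bound to $\tau^{1+\beta}$, and the next lemma shows that little is lost.

\begin{lemma}\label{lem:core}
For every $A$, $\Pr[\alpha\in A\setminus A^\circ]\le\tau^{\beta/2}$.
\end{lemma}

\begin{proof}
Let $y$ be obtained from $c$ by erasing $J_3$ and, independently with probability $1/2$, each element of $J_0\setminus J_3$. Let $\mathcal P$ be the law of $(\alpha,y,z)$. It is a product over the coordinates. If $y_i$ is erased then so is $\alpha_i$, and otherwise $z_i=y_i$. Hence $\alpha$ and $z$ are independent given $y$ under $\mathcal P$.

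Assume that $B=A\setminus A^\circ$ is nonempty. Define a law $\mathcal Q$ by drawing $\alpha$ from $\mathcal P$ conditioned on $\alpha\in B$, and then drawing $(y,z)$ from $\mathcal P$ conditioned on $\alpha$ and on $z\notin Z_A$. The density of $\mathcal Q$ with respect to $\mathcal P$ is a function of $\alpha$ times a function of $z$. So under $\mathcal Q$, too, $\alpha$ and $z$ are independent given $y$, and the law of $y$ given $(\alpha,z)$ is the same as under $\mathcal P$.

Write $\KL(\cdot)$ and $\KL(\cdot\mid\cdot)$ for the marginal and conditional relative entropies of $\mathcal Q$ with respect to $\mathcal P$, in nats. Then
\begin{equation}\label{eq:three}
\KL(\alpha)=-\ln\mathcal P(B),\qquad \KL(z\mid\alpha)\le(1+\beta)t,\qquad \KL(\alpha\mid z)\ge t .
\end{equation}
The last bound holds because, given $z\notin Z_A$, the law $\mathcal Q$ is supported on $A$, whose conditional probability under $\mathcal P$ is below $\tau$. The chain rule and the two properties of $\mathcal Q$ give
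\[
\KL(z)+\KL(\alpha\mid z)=\KL(\alpha,y,z)=\KL(\alpha,y)+\KL(y,z)-\KL(y).
\]
Since $\KL(y)\ge0$, it follows that
\begin{equation}\label{eq:chain}
\KL(\alpha\mid z)\le\KL(\alpha)+\KL(y\mid\alpha)+\KL(y\mid z).
\end{equation}

To bound the last two terms we use the tensorization of strong data processing inequalities~\cite{AG}. Suppose that a channel is applied independently to each coordinate of $U$, with output $V$, and that the reference law is a product. If the channel contracts relative entropy from the reference law by a factor $\eta$ in each coordinate, then it does so on the whole vector. Indeed, convexity gives $\KL(V_i\mid V_{<i})\le\KL(V_i\mid U_{<i})\le\eta\,\KL(U_i\mid U_{<i})$, and we sum over $i$.

Given $\alpha$, each $y_i$ is equal to $z_i$ or to the constant $\alpha_i$, with probability $1/2$ each. By convexity the contraction factor is at most $1/2$, so
\[
\KL(y\mid\alpha)\le\tfrac12\KL(z\mid\alpha).
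\]

Given $z$, only the coordinates assigned by $z$ are random. Under $\mathcal P$ such a coordinate is erased in $\alpha$ with probability $a=(\varepsilon-\delta\varepsilon/4)/(1-\delta\varepsilon/4)\in[3\varepsilon/4,\varepsilon]$. The channel keeps each erasure with probability $1/2$. Let $\kl$ denote binary relative entropy and put $u(x)=\frac12\kl(x\|a)-\kl(x/2\,\|\,a/2)$. Then $u(a)=u'(a)=0$ and
\[
u''(x)=\frac1{2x(1-x)}-\frac1{x(2-x)}=\frac1{2(1-x)(2-x)}\ge\frac14 .
\]
Since $\kl(x\|a)\le(x-a)^2/(a(1-a))$ and $a(1-a)/8\ge\beta$, we get $u(x)\ge(x-a)^2/8\ge\beta\,\kl(x\|a)$. Thus
\[
\KL(y\mid z)\le(\tfrac12-\beta)\KL(\alpha\mid z).
\]

Substituting both bounds into \eqref{eq:chain} and using \eqref{eq:three}, we obtain
\[
(\tfrac12+\beta)t\le\KL(\alpha)+\tfrac12(1+\beta)t .
\]
Hence $-\ln\mathcal P(B)\ge\beta t/2$.\qed
\end{proof}

\subsection{Smooth Functions}

Call $X(\omega,c)$ \emph{smooth} if $0\le X\le1$ and $\|X^{=h}\|\le e^{-\sigma h}$ for all $h$. A product of smooth functions is close to a product of their truncations, provided that the degrees of truncation grow fast enough.

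\begin{lemma}\label{lem:product}
There is a constant $C_0$, depending only on $\rho$, such that for every $t\ge1$ there are integers $\ell_0,\dots,\ell_M\ge0$ with $1+\sum_i\ell_i\le C_0t$ and the following properties.
\begin{enumerate}
\item $\|X-X^{\le\ell_i}\|\le\tau^4$ for every smooth $X$ and every $i$.
\item If $j\le M$ and $X_0,\dots,X_j$ are smooth functions of the same pair $(\omega,c)$, then $\big\|\prod_{i\le j}X_i-\prod_{i\le j}X_i^{\le\ell_i}\big\|\le\tau^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=1+e^\sigma>2$, and define $q'$ by $1/q+1/q'=1/2$. For fixed $\omega$, apply \eqref{eq:bonami} to each homogeneous part of a smooth $X$, with norms taken over $c$:
\[
\|X-X^{\le\ell}\|_q\le\sum_{h>\ell}e^{\sigma h/2}\|X^{=h}\|_2 .
\]
The $L_2$ norm over $\omega$ of the right-hand side is at most $b(\ell)=\sum_{h>\ell}e^{-\sigma h/2}$.

For every fixed $\omega$ we have $\|X_h^{\le\ell_h}\|_2\le1$. By H\"older's inequality and \eqref{eq:bonami}, the $L_{q'}$ norm of $\prod_{h<i}X_h^{\le\ell_h}$ is therefore at most $B_i=(q'M)^{(\ell_0+\dots+\ell_{i-1})/2}$. The difference in the second claim is the sum over $i\le j$ of
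\[
\Big(\prod_{h<i}X_h^{\le\ell_h}\Big)\big(X_i-X_i^{\le\ell_i}\big)\Big(\prod_{i<h\le j}X_h\Big).
\]
The last factor is bounded by $1$. H\"older's inequality in $c$ shows that this term has norm at most $B_i\,b(\ell_i)$.

Choose $\ell_0,\ell_1,\dots$ in turn, each as small as possible subject to $B_i\,b(\ell_i)\le\tau^4/(M+1)$. Both claims follow. Also $\ell_i=O(t+\sum_{h<i}\ell_h)$, and $M$ is a constant, so $\sum_i\ell_i=O(t)$.\qed
\end{proof}

For a set $A$ of partial assignments, define
\[
R_A(J_2,c)=\Pr[z\in Z_A\mid J_2,c],\qquad P_A(J_1,c)=\Pr[z\in Z_A\mid J_1,c].
\]
Thus $P_A=\E[R_A\mid J_1,c]$. Given $(J_1,c)$, the sets $J_0$ and $J_3$ are independent. So the definition of the core gives
\begin{equation}\label{eq:nearone}
\E\big[\one{\alpha\in A^\circ}\,(1-P_A(J_1,c))\big]\le\tau^{1+\beta}.
\end{equation}

\begin{lemma}\label{lem:smooth}
The functions $R_A$ and $P_A$ are smooth. For every $\ell$ and every fixed $c$,
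\[
\big(\E_{J_1}|P_A^{\le\ell}(J_1,c)|^{2M}\big)^{1/(2M)}\le|R_A^{\le\ell}|_c .
\]
\end{lemma}

\begin{proof}
Let $Y(J_3,c)=\one{c\setminus J_3\in Z_A}$. Its coefficient $\widehat Y(T)$ vanishes unless $T\cap J_3=\emptyset$. Cauchy-Schwarz gives
\[
\widehat R_A(T)^2\le2^{-|T\cap J_2|}\,\E[\widehat Y(T)^2\mid J_2].
\]
Given $J_3$, the indices lie in $J_2$ independently, each with probability at least $\delta\varepsilon/4$. Hence $\E\widehat R_A(T)^2\le(1-\delta\varepsilon/8)^{|T|}\,\E\widehat Y(T)^2$. Summing over $|T|=h$ and using Parseval's identity shows that $R_A$ is smooth. By Jensen's inequality, so is $P_A$.

For the second claim, fix $c$ and put $p=\delta\varepsilon/2$. Expand $R_A^{\le\ell}(\cdot,c)$ as $\sum_Tf_T\prod_{i\in T}\xi_i$, where $\xi_i=(\one{i\in J_2}-p)/\sqrt{p(1-p)}$. These products are orthonormal, so $\sum_Tf_T^2=|R_A^{\le\ell}|_c^2$. Conditioning on $J_1$ gives $P_A^{\le\ell}(\cdot,c)=\sum_Tf_T\prod_{i\in T}\zeta_i$, where
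\[
\zeta_i=\frac{\delta\,(\one{i\in J_1}-\varepsilon/2)}{\sqrt{p(1-p)}} .
\]
The $\zeta_i$ are independent, have mean zero, and satisfy $\zeta_i^2\le4\delta/\varepsilon=1/(2M)$. The $2M$-th power of the expansion is convex in each $\zeta_i$. Its expectation can thus only grow when we replace the $\zeta_i$, one at a time, by independent uniform values $\pm1/\sqrt{2M}$. Now apply \eqref{eq:bonami} with $q=2M$.\qed
\end{proof}

\subsection{The Approximators}

Set $t=k/(2C_0)$. We may assume that $t$ exceeds any given constant depending on $\rho$, since otherwise Theorem~\ref{thm:main} holds by enlarging $C$. Take $\ell_0,\dots,\ell_M$ from Lemma~\ref{lem:product} and let $\ell^*=\lfloor k/2\rfloor$, so that $1+\sum_i\ell_i\le\ell^*$. The \emph{approximator} of $A$ is the set of total assignments
\[
\Phi(A)=\{c:|R_A^{\le\ell^*}|_c>\theta\}.
\]

Call $c$ \emph{regular for $A$} if $|R_A^{\le\ell^*}-R_A^{\le\ell_i}|_c\le\theta/10$ for all $i$. We have $\|R_A^{\le\ell^*}-R_A^{\le\ell_i}\|\le\|R_A-R_A^{\le\ell_i}\|\le\tau^4$. By \eqref{eq:transfer}, the points that are not regular for $A$ have $\nu$-measure $O(\theta)$.

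\begin{lemma}\label{lem:ends}
For every set $A$ of partial assignments the following hold.
\begin{enumerate}
\item $\nu(\Phi(A))\ge\Pr[\alpha\in A]-3\theta$.
\item If every member of $A$ contains the literal $l$, then the points of $\Phi(A)$ that falsify $l$ have $\nu$-measure $O(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=\Pr[z\in Z_A]$, so that $a\ge\Pr[\alpha\in A]-\tau$. The function $f(c)=\E_{J_2}R_A^{\le\ell^*}(J_2,c)$ is the truncation of a function with values in $[0,1]$ and mean $a$. It has degree at most $k/2$, so $\E_\nu f=a$ and $\E_\nu f^2=\E f^2\le a$. Outside $\Phi(A)$ we have $|f|\le\theta$. Therefore
\[
a\le\theta+\sqrt{a\,\nu(\Phi(A))}\le\theta+\tfrac12\big(a+\nu(\Phi(A))\big).
\]
Since $\tau\le\theta$, the first claim follows.

For the second claim, let $v(c)$ indicate that $c$ falsifies $l$. Every $z\in Z_A$ extends a member of $A$, so $vR_A=0$. Hence $\|vR_A^{\le\ell_0}\|\le\tau^4$, and this function has degree at most $\ell_0+1\le k/2$. By \eqref{eq:transfer}, outside a set of $\nu$-measure $O(\theta)$, every $c$ that falsifies $l$ has $|R_A^{\le\ell_0}|_c\le\theta/2$. If such a $c$ is also regular, it is not in $\Phi(A)$.\qed
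\end{proof}

The next lemma handles both kinds of gates. The same threshold $\theta$ appears on both sides of its conclusion.

\begin{lemma}\label{lem:gate}
If $A\subseteq A_1^\circ\cup A_2^\circ$, then $\nu\big(\Phi(A)\setminus(\Phi(A_1)\cup\Phi(A_2))\big)=O(\theta)$.
\end{lemma}

\begin{proof}
Partition $A$ into $B_1\subseteq A_1^\circ$ and $B_2\subseteq A_2^\circ$. We first express $G(c)=|R_A|_c^2$ approximately through high powers of $P_{A_1}$ and $P_{A_2}$.

\paragraph{An identity under the uniform distribution.}
Given $J_2$, let $J_3$ and $J_3'$ be independent, each keeping every element of $J_2$ with probability $1/2$. Put $z=c\setminus J_3$ and $z'=c\setminus J_3'$. Then $G(c)=\Pr[z\in Z_A,\ z'\in Z_A\mid c]$.

Next draw $K_0$ from the conditional law of $J_0$ given $J_3$, independently of $J_2$ and $J_3'$ given $J_3$. Let $K_1$ keep each element of $K_0$ with probability $1/2$, using fresh randomness. Then $(K_0,K_1)$ has the law of $(J_0,J_1)$, and $K_0\supseteq J_3$. For $j=1,2$ define
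\[
Y_j=\frac{\tau}{g_A(z)}\,\one{c\setminus K_0\in B_j}\,\one{z\in Z_A}\,\one{z'\in Z_A},\qquad Q_j(K_1,c)=\E[Y_j\mid K_1,c],
\]
where $Y_j=0$ if $z\notin Z_A$. Note that $0\le Y_j\le\one{c\setminus K_0\in A_j^\circ}$. Given $(J_2,J_3,J_3',c)$, the probability that $c\setminus K_0\in A$ is $g_A(z)$. Hence
\begin{equation}\label{eq:G}
G(c)=\tau^{-1}\sum_{j=1,2}\E_{K_1}Q_j(K_1,c).
\end{equation}

Each $Q_j$ is smooth. Indeed, $Y_j$ does not depend on the coordinates of $c$ in $J_3\cap J_3'$. Given $K_1$, the indices lie in $J_3\cap J_3'$ independently. Each does so with probability at least $\delta\varepsilon/16$, because this is the probability that an index lies in $J_3\cap J_3'$ and has a prescribed membership status in $K_1$. Cauchy-Schwarz gives
\[
\widehat Q_j(T)^2\le(1-\delta\varepsilon/16)^{|T|}\,\E[\widehat Y_j(T)^2\mid K_1],
\]
and we sum over $|T|=h$ as before.

Write $P_j=P_{A_j}(K_1,c)$ and
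\[
H(c)=G(c)-\tau^{-1}\sum_j\E_{K_1}\big[Q_jP_j^M\big].
\]
By \eqref{eq:G}, $H=\tau^{-1}\sum_j\E_{K_1}[Q_j(1-P_j^M)]$ and $0\le H\le G\le1$. The inequality $1-P_j^M\le M(1-P_j)$ and \eqref{eq:nearone} give $\E H\le2M\tau^\beta$. Consequently $\|H\|^2\le2M\tau^\beta$.

\paragraph{Transfer to $\nu$.}
Truncate every factor in the definition of $H$ to obtain
\[
\widetilde H(c)=\E_{J_2}\big[R_A^{\le\ell_0}R_A^{\le\ell_1}\big]-\tau^{-1}\sum_j\E_{K_1}\Big[Q_j^{\le\ell_0}\prod_{i=1}^MP_j^{\le\ell_i}\Big].
\]
This polynomial has degree at most $k/2$. By Lemma~\ref{lem:product}, $\|\widetilde H-H\|\le\tau^4+2\tau^3$. Thus $\|\widetilde H\|^2=O(\tau^\beta)=O(\theta^8)$. Also $\|Q_j^{\le\ell_0}\|\le1$.

By \eqref{eq:transfer}, all $c$ outside a set of $\nu$-measure $O(\theta)$ satisfy
\[
|\widetilde H(c)|\le\theta^2/4,\qquad |Q_j^{\le\ell_0}|_c\le\tau^{-1}\quad(j=1,2),
\]
and are regular for $A$, $A_1$, and $A_2$. Fix such a $c$ with $c\notin\Phi(A_1)\cup\Phi(A_2)$. It remains to show that $c\notin\Phi(A)$.

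Regularity gives $|R_{A_j}^{\le\ell_i}|_c\le2\theta$ for all $i$ and $j$. By Lemma~\ref{lem:smooth}, each $P_j^{\le\ell_i}(\cdot,c)$ has $L_{2M}$ norm at most $2\theta$. By H\"older's inequality, the subtracted term in $\widetilde H(c)$ has absolute value at most
\[
2\tau^{-2}(2\theta)^M\le2^{M+1}\tau\le\theta^2/4 .
\]
Here we used $\theta^M\le\tau^3$ and that $t$ is large. Hence $\E_{J_2}[R_A^{\le\ell_0}R_A^{\le\ell_1}]\le\theta^2/2$ at $c$.

As vectors indexed by $J_2$, both factors in this inner product are within distance $\theta/10$ of $R_A^{\le\ell^*}(\cdot,c)$. If that vector had norm $b>\theta$, the inner product would be at least $b^2-b\theta/5-\theta^2/100>\theta^2/2$. So $b\le\theta$, that is, $c\notin\Phi(A)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sandwich}}\label{sec:mainproof}

We attach a set $A_u$ of partial assignments to each gate $u$, in topological order. For an input gate, $A_u$ consists of the partial assignments that contain its literal. For the other gates,
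\[
A_{u\wedge v}=A_u^\circ\cap A_v^\circ,\qquad A_{u\vee v}=A_u^\circ\cup A_v^\circ .
\]
Let $A$ be the set attached to the output gate.

Suppose that $\alpha$ lies in none of the sets $A_u\setminus A_u^\circ$. By induction, $\alpha\in A_u$ for every gate $u$ that is true on $\alpha$. Lemma~\ref{lem:core} therefore gives
\[
\Pr[F(\alpha)=1]\le\Pr[\alpha\in A]+s\,\tau^{\beta/2}.
\]

Now remove the exceptional sets of Lemma~\ref{lem:ends}(2) at the input gates and those of Lemma~\ref{lem:gate} at the other gates. At a gate $u\vee v$ we apply Lemma~\ref{lem:gate} with $A_1=A_u$ and $A_2=A_v$. At a gate $u\wedge v$ we apply it twice, once with $A_1=A_2=A_u$ and once with $A_1=A_2=A_v$. The removed points have total $\nu$-measure $O(s\theta)$. For each remaining $c$, induction shows that $c\in\Phi(A_u)$ implies that $u$ is true on $c$. Hence
\[
\nu(\Phi(A))\le\Pr_{c\sim\nu}[F(c)=1]+O(s\theta).
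\]

Lemma~\ref{lem:ends}(1) joins the two displayed inequalities. Since $\theta=e^{-\beta k/(16C_0)}$, Theorem~\ref{thm:main} follows.

For the left inequality of Corollary~\ref{cor:sandwich}, regard $f$ as a circuit on the positive literals and take $\rho=1-2\eta$. For the right inequality, apply the left one to the dual circuit $\neg f(\neg x)$ and to the complement of a sample from $\nu$.\qed

\subsection{Proof of Theorem~\ref{thm:partial} and Corollary~\ref{cor:res}}

Let $\nu$ be uniform on the solutions of $\phi$, and put $\rho'=(1+\rho)/2$. By Lemma~\ref{lem:up} and Theorem~\ref{thm:main} with $k=w-1$, unit propagation derives a conflict from $\psi\wedge\alpha_{\rho'}$ with probability $O(S^2e^{-\gamma w})$.

We can obtain $\alpha_{\rho'}$ from $\alpha_\rho$ by giving each unassigned variable a uniform value with probability $1/2$. A conflict on $\alpha_\rho$ persists in this extension. A literal derived on an unassigned variable is contradicted with probability $1/4$. The event in Theorem~\ref{thm:partial} thus has probability at most four times the bound above.

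For Corollary~\ref{cor:res}, let $b\ge3$. There are $N^{O(b)}$ clauses of width at most $b$. With one gate for each such clause and each round of resolution, we get a monotone circuit on literals of size $N^{O(b)}$ that decides whether $\psi\wedge\alpha$ has a refutation of width at most $b$. It rejects all solutions. Take $b$ to be a sufficiently small constant multiple of $w/\log N$. By Theorem~\ref{thm:main}, the circuit accepts $\alpha_\rho$ with probability $2^{-\Omega(w)}$.

Ben-Sasson and Wigderson~\cite{BW} proved that an unsatisfiable 3-CNF formula on $N$ variables with no refutation of width at most $b$ needs tree-like size $2^{b-3}$ and general size $2^{\Omega((b-3)^2/N)}$. This gives the two size bounds.\qed

\subsection{Proof of Theorem~\ref{thm:complete} and Corollary~\ref{cor:tight}}

We prove a weighted statement that will also give Theorem~\ref{thm:sparse}. For weights $p_1,\dots,p_n$ and $v\in\F^n$, let $p(v)=\sum_{i:v_i=1}p_i$. Constants are absolute from here on, except in Corollary~\ref{cor:tight}.

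\begin{lemma}\label{lem:puncture}
There is $\kappa_1>0$ with the following property. Let $V\subseteq\F^n$ be a subspace of dimension $h\ge1$. Let $p_i\in[0,1]$ satisfy $\sum_ip_i\le h/16$, and suppose that $p(v)\ge K>0$ for all nonzero $v\in V$. Then there is $I\subseteq[n]$ with $|I|\le8h/7$ on which every nonzero $v\in V$ has more than $g=\lfloor\kappa_1K/\ln(2h/K)\rfloor$ ones.
\end{lemma}

\begin{proof}
Choose a set $I_0$ of $h$ coordinates onto which $V$ projects bijectively. If $g=0$, take $I=I_0$. Otherwise add each further index $i$ independently with probability $p_i$. By Markov's inequality, more than $h/7$ indices are added with probability at most $7/16$.

At most $(eh/g)^g$ vectors of $V$ have $g$ or fewer ones on $I_0$. Each nonzero one among them has weight at least $K-g$ outside $I_0$. If $X$ counts its ones on the added indices, then
\[
\Pr[X\le g]\le2^g\,\E2^{-X}\le2^ge^{-(K-g)/2}.
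\]
So the probability that some nonzero vector has at most $g$ ones on $I$ is at most $(9h/g)^ge^{-K/2}$.

Note that $K\le h/16$. For small $\kappa_1$ we have $g\ln(9h/g)\le K/4$, and $g\ge1$ forces $K\ge4$. The last probability is then at most $1/e$, and $7/16+1/e<1$.\qed
\end{proof}

For $T\subseteq[n]$, let $\Con_T$ and $\Sol_T$ be the subspaces of the vectors in $\Con$ and in $\Sol$ that vanish on $T$.

\begin{lemma}\label{lem:weighted}
Let $\phi$ have a complete encoding of size $S$, and let $V$ be $\Con_T$ or $\Sol_T$ for some $T$. If $V$, $h$, $p$, and $K$ satisfy the hypotheses of Lemma~\ref{lem:puncture}, then
\[
K=O\big(\ln S\cdot\ln(2h/K)\big).
\]
\end{lemma}

\begin{proof}
By negating variables in $\phi$ and in the encoding, we may assume that the solution set is $\Sol$. Take $I$ and $g$ from Lemma~\ref{lem:puncture}. We may delete the elements of $T$ from $I$. Let $V'$ be the projection of $V$ to $I$, and let $n'=|I|\le8h/7$. The space $V'$ has dimension $h$ and minimum weight greater than $g$. Hence the uniform distribution on its orthogonal complement $W\subseteq\F^I$ is $g$-wise independent.

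In each of the two cases we construct a monotone circuit on the literals over $I$ that has $O(S^2)$ gates, rejects all of $W$, and accepts $\alpha_{1/2}$ with probability at least $1/8$. Theorem~\ref{thm:main} then gives $g=O(\ln S)$, which proves the lemma.

\paragraph{Case I: $V=\Con_T$.}
In the circuit of Lemma~\ref{lem:up}, leave the variables in $T$ unassigned and set the variables outside $I\cup T$ to $0$. The projection of $\Sol$ to $[n]\setminus T$ is defined by the constraints in $\Con_T$. After the zeros are substituted, these constraints define $W$. By completeness, the circuit accepts exactly the partial assignments of $I$ that do not extend to a member of $W$. The probability that $\alpha_{1/2}$ does extend is at most
\[
|W|\,(3/4)^{n'}=(3/2)^{n'}2^{-h}\le\big((3/2)^{8/7}/2\big)^h\le4/5 .
\]

\paragraph{Case II: $V=\Sol_T$.}
For $i\in I$ and $Y\subseteq I\setminus\{i\}$, let $f_i(Y)=1$ if some $v\in V'$ has $v_i=1$ and support inside $Y\cup\{i\}$. Consider the partial assignment that sets $x_i$ to $1$ and sets the variables in $T\cup(I\setminus(Y\cup\{i\}))$ to $0$. It is inconsistent with $\phi$ exactly when $f_i(Y)=0$. Exchanging AND and OR in the circuit of Lemma~\ref{lem:up} thus gives a monotone circuit for $f_i$ with $O(S^2)$ gates.

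Let $F_i$ accept an assignment if it sets $x_i$ to $1$ and $f_i(Y)=1$, where $Y$ is the set of indices in $I\setminus\{i\}$ that it sets to $0$. If $F_i$ accepted some $u\in W$, the witness $v$ would satisfy $\langle u,v\rangle=1$. So $F_i$ rejects all of $W$.

Let $b_j$, $j\in I$, be the columns of a generator matrix of $W$. They span a space of dimension $n'-h\le n'/8$, and $f_i(Y)=1$ exactly when $b_i$ is spanned by $\{b_j:j\in Y\}$. The set $Y_0$ of zeros of $\alpha_{1/2}$ contains each index independently with probability $1/4$. The indices $i\in Y_0$ with $f_i(Y_0\setminus\{i\})=0$ have linearly independent columns, so there are at most $n'/8$ of them. Taking expectations,
\[
\tfrac14\sum_{i\in I}\Pr[f_i(Y_0\setminus\{i\})=0]\le n'/8 .
\]
For some $i$ the probability in this sum is at most $1/2$. The event is independent of the status of $x_i$, so this $F_i$ accepts $\alpha_{1/2}$ with probability at least $1/8$.\qed
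\end{proof}

To prove Theorem~\ref{thm:complete}, apply Lemma~\ref{lem:weighted} with $T=\emptyset$ and all $p_i=h/(16n)$. For $V=\Con$ we can take $K=mw/(16n)$, and then $\ln(2h/K)=\ln(32n/w)\le5\ln(2n/w)$. For $V=\Sol$ the same holds with $r$ and $d$ in place of $m$ and $w$.

The lower bounds in the first two items of Corollary~\ref{cor:tight} are special cases. For the first upper bound, encode each of the $2^m-1$ nontrivial implied constraints by a chain. An inconsistent partial assignment assigns all variables of one of these constraints and violates it. For the second upper bound, introduce a variable for each of the $2^r$ linear forms on $\Sol$. Add a ternary constraint for each sum of two forms, fix the zero form, and tie each $x_i$ to its form. Unit propagation then evaluates every sum of assigned variables.

For the third item, take $\rho=1-\lambda/2$. The assignment $\alpha_\rho$ extends to a solution with probability at most
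\[
2^{n-m}(1-\rho/2)^n=(1+\lambda/2)^n2^{-m}\le(\sqrt e/2)^m<5/6 .
\]
A complete encoding therefore gives a conflict with probability at least $1/6$, and Theorem~\ref{thm:partial} applies.\qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Let $U$ be $\Con$ or $\Sol$. It suffices to find a basis of $U$ in which each coordinate is nonzero in $O(\ln S\ln^2n)$ vectors. For $\Con$ this basis gives the left-hand sides of the new constraints, and for $\Sol$ it gives the parametrization.

We first claim that there is $\Lambda=O(\ln S\ln n)$ with the following property. For all positive weights $\omega_i$ with sum $\Omega$, and every $T$ with $h=\dim U_T\ge1$, some nonzero $v\in U_T$ has $\omega(v)\le\Lambda\Omega/h$.

Let $T'$ be the set of indices with $\omega_i>2\Omega/h$. It has fewer than $h/2$ elements, so $V=U_{T\cup T'}$ has dimension $h'>h/2$. Put $p_i=h'\omega_i/(16\Omega)$ for $i\notin T'$ and $p_i=0$ for $i\in T'$. These weights lie in $[0,1]$, and their sum is at most $h'/16$. Let a nonzero $v\in V$ minimize $K=p(v)$. Either $K<1$, or Lemma~\ref{lem:weighted} gives $K=O(\ln S\ln n)$. Since $\omega(v)=16K\Omega/h'\le32K\Omega/h$, the claim follows.

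We now choose the basis greedily with multiplicative weights. A comparable construction of cycle bases with low congestion is given in~\cite{FH}. Start with $T=\emptyset$ and all $\omega_i=1$. While $U_T\ne\{0\}$, take $v$ from the claim and add it to the basis. Double $\omega_i$ for each $i$ in the support of $v$, and add one index of that support to $T$.

Each step lowers $\dim U_T$ by one, and the chosen vectors form a triangular basis of $U$. The step in dimension $h$ multiplies $\Omega$ by at most $1+\Lambda/h$. At the end, therefore, $\Omega\le n\,e^{\Lambda(1+\ln n)}$. A coordinate that is nonzero in $a$ basis vectors has final weight $2^a\le\Omega$. Hence $a=O(\Lambda\ln n)=O(\ln S\ln^2n)$.\qed

\end{document}
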